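# Random witnesses disentangle interactions from changing environments in large stable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden environment correlates degrees of freedom whether or not they interact. We separate these two sources of dependence without assuming a separation of timescales. We consider $N$ coupled Langevin equations in an autonomous stationary environment, with Lipschitz forces, nondegenerate additive noise and relaxation time $\tau$, all controlled uniformly in $N$. If the environment jumps among finitely many states with mean frequency $w$, a snapshot holds at most $(w\tau/8+o(1))\log^2N$ nats about its history, and the constant is optimal. Conditioning on a sparse random set of other units then recovers, to any fixed accuracy, the mutual information due to interactions, for every pair not contained in an exceptional set of $O(\log^2N)$ units. For symmetric linear networks whose relaxation rates fill an interval densely enough, we also find the leading environmental term exactly, at every switching rate of a Markovian diffusivity.

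---

Neurons, genes and colloidal particles are seldom observed in a constant environment. When the environment is not recorded, its fluctuations appear in the data as dependencies between units. A shared drive can correlate particles that never interact [1], and it can imitate collective behavior as striking as criticality [2]. It is therefore important to know which part of a measured dependency belongs to the system itself.

Nicoletti and Busiello [3] approached this question through mutual information. For two Ornstein–Uhlenbeck processes with a switching diffusivity, they split it into an internal and an environmental term in limits of fast and slow switching. They proposed to detect interactions away from the fast limit by bounding the environmental term, and noted that the frequency of environmental changes may be known even when the states are not. They also raised the case of continuous environments. Later work found that nonlinear forces [4], active environments [5] and non-diagonal noise [6] produce interference terms that spoil the splitting. The analytical disentangling results in this line of work rely on linear forces or on separated timescales.

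The obstacle at finite rates is memory. The present state of the system depends on the whole history of the environment [7], which is an infinite-dimensional hidden variable.

In this work, we show that a large stable system retains very little of that history, and we determine the optimal bound. We then use the bound to recover the internal mutual information from the stationary distribution alone. The procedure requires no model of the forces or of the environment. Finally, we solve the large-$N$ version of the model of Ref. [3], for symmetric couplings with a band of relaxation rates, at every switching rate and for a class of continuous environments.

Consider $N$ degrees of freedom, or units, obeying

$$
dx=F_{\theta(t)}(x)\,dt+\sqrt{2D_{\theta(t)}}\,dB ,\tag{1}
$$

where $B$ is a standard Brownian motion in $\mathbb R^N$ and $D_\theta$ is a symmetric matrix. The environment $\theta(t)$ is a stationary measurable process, independent of $B$, in a compact metric space of diameter at most one. Its law does not depend on $N$, and it need not be Markovian. We make two assumptions, with positive constants $\Lambda,\tau,D_\pm$ independent of $N$.

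**(H1) Regularity.** The eigenvalues of $D_\theta$ lie in $[D_-,D_+]$. The force $F_\theta$ is $\Lambda$-Lipschitz and $|F_\theta(0)|\le\Lambda\sqrt N$. Moreover,

$$
|F_\theta(x)-F_{\theta'}(x)|\le\Lambda\,\mathrm{dist}(\theta,\theta')(\sqrt N+|x|),\qquad \|D_\theta-D_{\theta'}\|_{\rm op}\le\Lambda\,\mathrm{dist}(\theta,\theta').
$$

**(H2) Stability.** Along every environmental path, solutions started at $x$ and $x'$ have, after a time $t$, laws within quadratic Wasserstein distance $\Lambda e^{-t/\tau}|x-x'|$.

The forces may be nonlinear, non-reciprocal, heterogeneous and long-ranged. For instance, (H2) holds for the rate network $F_\theta(x)=-x/\tau_0+J_\theta\tanh x+\beta_\theta$ whenever $\|J_\theta\|_{\rm op}\le1/\tau_0-1/\tau$. The environment can thus modulate inputs, couplings and noise together.

Let $x$ be the stationary snapshot at time zero, and let $\Theta=(\theta(t))_{t\le0}$ be the history. For disjoint sets of units $S$ and $T$, the chain rule gives

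$$
I_{\rm tot}=I(x_S;x_T)=I_{\rm int}+I_{\rm env},\tag{2}
$$

where

$$
I_{\rm int}=I(x_S;x_T\,|\,\Theta),\qquad I_{\rm env}=I(x_S;\Theta)-I(x_S;\Theta\,|\,x_T).\tag{3}
$$

The internal term is what an observer who had recorded the environment would measure. It vanishes for subsystems coupled neither by forces nor by off-diagonal noise. For a frozen environment it is the internal term of Refs. [3,4,6], and $I_{\rm env}$ collects their environmental and interference terms.

Both terms in $I_{\rm env}$ lie between zero and the memory of the snapshot, so

$$
|I_{\rm env}|\le I_{\rm mem}:=I(x;\Theta).\tag{4}
$$

Our first result bounds this memory. All proofs are given in the Supplemental Material (SM).

**Theorem 1.** *Assume (H1) and (H2), and let $N\to\infty$.*

*(a) For every environment as above, $I_{\rm mem}=o(N)$.*

*(b) If the environment has finitely many states and piecewise constant paths, with a mean number $w<\infty$ of jumps per unit time, then*

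$$
I_{\rm mem}\le\frac{w\tau}{8}\log^2N+O(\log N\log\log N).\tag{5}
$$

*(c) For every $\tau$ and every irreducible finite Markov environment with at least two states, there are systems satisfying (H1) and (H2), made of two mutually uncoupled parts, whose parts share $I_{\rm tot}=(w\tau/8+o(1))\log^2N$.*

The constant has a simple reading. A jump that occurred a time $t$ ago can be dated to a precision of about $\tau e^{t/\tau}/\sqrt N$, so it is worth $\frac12\log N-t/\tau$ nats. Summing the positive contributions over jumps of density $w$ gives Eq. (5).

This is a bound of the kind proposed in Ref. [3]. Its leading term involves the environment only through the jump frequency. Any mutual information between two parts of the system in excess of Eq. (5) is internal.

For two single units, Eq. (5) is too large to be used directly. However, the same small memory has to be shared among all $N$ units. A sparse sample of them therefore reveals almost everything about the history that matters to a typical pair.

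To exploit this, let $R$ be any set of recorded units, and fix a tolerance $0<\eta\le1/2$. Blur the data by setting $y_\mu=x_\mu+\sqrt\eta\,z_\mu$, with independent standard Gaussians $z_\mu$. Draw $\rho$ uniformly from $[\eta^2,2\eta^2]$, and place each recorded unit independently with probability $\rho$ in a set $V$ of *witnesses*. Define

$$
I_{\rm obs}(\mu,\nu)=\mathbb E_V\,I\big(y_\mu;y_\nu\,\big|\,y_{V\setminus\{\mu,\nu\}}\big).\tag{6}
$$

This quantity depends only on the equal-time distribution of the recorded units.

**Theorem 2.** *Assume (H1) and (H2). For every $N$, $R$ and $\eta\in(0,1/2]$, there is an exceptional set of at most $I_{\rm mem}/\eta^5$ units such that*

$$
\big|I_{\rm obs}(\mu,\nu)-I(x_\mu;x_\nu\,|\,\Theta)\big|\le C\eta\log(1/\eta)\tag{7}
$$

*for all distinct $\mu,\nu\in R$ that are not both exceptional. The constant $C$ depends only on $\Lambda$, $\tau$ and $D_\pm$.*

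Since $I_{\rm tot}$ is observable too, both terms of Eq. (2) are recovered. For the switching environments of Theorem 1(b) and a fixed tolerance, only $O(\log^2N)$ units are exceptional, and hence only $O(\log^4N)$ pairs. The statement is informative as soon as $|R|\gg\log^2N$, so nearly all of the system may remain unobserved. For a general environment, Theorem 1(a) makes the exceptional units a vanishing fraction of the system. Some exceptions are to be expected, because witnesses cannot see an environment that acts on one isolated pair alone.

We now return to the model of Ref. [3], in which $F_\theta(x)=-Ax$ and $D_\theta$ is a scalar. Let $A$ be symmetric, with spectrum in a fixed band $[a,b]$, where $0<a<b$. We say that a set $S$, depending on $N$, *resolves the band* if for each $c>0$

$$
\sum_{\mu,\nu\in S}q(A)_{\mu\nu}^2\ \ge\ N^{1-o(1)}\max_{[a,b]}q^2\tag{8}
$$

uniformly over real polynomials $q$ of degree at most $c\log N$. This holds for any macroscopic arc of a homogeneous nearest-neighbor ring. It also holds for a macroscopic set of uncoupled units with rates equally spaced across the band (SM, Sec. E).

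Let $K(r)$ be the complete elliptic integral of the first kind with modulus $r$, and set

$$
\mathcal C(w)=\frac{K(r)}{4\pi K(\sqrt{1-r^2})},\qquad r=\frac{\sinh[(b-a)/w]}{\sinh[(b+a)/w]},\tag{9}
$$

with $r=(b-a)/(b+a)$ at $w=\infty$.

**Theorem 3.** *In this linear model, let $S$ and $T$ be disjoint sets that resolve the band.*

*(a) If the environment is an irreducible finite Markov chain with distinct diffusivities and mean jump frequency $w>0$, then*

$$
I_{\rm env}\sim I_{\rm mem}\sim\mathcal C(w)\log^2N .\tag{10}
$$

*(b) Let the diffusivity be $\varphi(\xi(t))$, where $\xi$ is a stationary Ornstein–Uhlenbeck process. Suppose that $\varphi:\mathbb R\to[D_-,D_+]$ has a continuous, bounded, positive derivative, with $\mathbb E|\log\varphi'(\xi)|<\infty$. Then Eq. (10) holds with $w=\infty$.*

*(c) For every diffusivity process with values in $[D_-,D_+]$, one has $I_{\rm mem}\le(\mathcal C(\infty)+o(1))\log^2N$.*

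For a dichotomous environment with rates $w_\pm$, the frequency is $w=2w_+w_-/(w_++w_-)$. For the ring $(Ax)_\mu=[x_\mu-\frac g2(x_{\mu-1}+x_{\mu+1})]/\tau_0$, with $0<g<1$, the modulus is $r=\sinh(2g/w\tau_0)/\sinh(2/w\tau_0)$.

Three features of Eq. (10) are invisible under a separation of timescales. First, the environmental information grows without bound, although the environment may have only two states. Second, its leading term does not depend on the contrast $D_-/D_+$. Third, $\mathcal C(w)$ increases with $w$, whereas for two units the environmental term vanishes as $w\to\infty$ [3]. Fast switching therefore does not remove environmental information from a sufficiently large system.

Several earlier ideas enter these results. A static finite-dimensional hidden variable typically yields information of order $\log N$, and covering arguments extend such bounds to richer families [8]. The storage of past inputs in the instantaneous state of a network has been studied through other measures of memory [9]. Conditioning on random coordinates is the idea behind the pinning lemma [10], and using many observed variables in place of a confounder appears in causal inference [11]. Pinning is normally used to destroy correlations, whereas Theorem 2 shows that it can remove the environmental ones and preserve the internal ones. The constant $\mathcal C(\infty)$ and Theorem 3(c) reflect the classical metric entropy of bounded analytic functions [12]. To our knowledge, Eqs. (5), (7) and (10) are new.

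The results have definite limits. Assumption (H2) excludes relaxation times that grow with $N$, as they do at a critical point. We have not treated multiplicative noise or feedback on the environment. The internal term includes dependencies mediated by other units, so it does not single out direct couplings. Finally, Theorem 2 concerns distributions, and the number of snapshots needed to estimate Eq. (6) remains to be determined.

Within these limits, a large system supplies its own record of the environment. That record is enough to recover the internal dependence of almost every pair of units.

---

# Supplemental Material

## A. Conventions and two information inequalities

Throughout, $L=\frac12\log N$. Constants $C$ are independent of $N$ and of the realized history. We write $\mathcal W$ for the quadratic Wasserstein distance, $\|\cdot\|_F$ for the Frobenius norm, $H$ for discrete entropy and $h$ for differential entropy. The *age* of a time $t\le0$ is $-t$.

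Fix $t_0$ with $\Lambda e^{-t_0/\tau}\le1/2$. By (H2), evolution for a time $t_0$ at least halves the distance between any two laws. By (H1) and Grönwall's inequality, a solution started at the origin has second moment at most $CN$ up to time $t_0$. Iterating, the solution started at the origin at time $-t$ converges in $\mathcal W$ as $t\to\infty$. The limit at time zero is the conditional law $p_\Theta$ of the snapshot. For every history and at every time,

$$
\mathbb E\big(|x|^2\,\big|\,\Theta\big)\le CN .\tag{S1}
$$

For arbitrary random variables, the chain rule gives

$$
I(X;Y|Q)-I(X;Y|Q,Z)=I(X;Z|Q)-I(X;Z|Q,Y).\tag{S2}
$$

Both terms on the right lie in $[0,I(X,Y;Z|Q)]$. Hence the absolute value of the left side is at most $I(X,Y;Z|Q)$.

Next, let a *code* $\hat\Theta$ be a discrete function of $\Theta$. Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $\hat\Theta$. The chain rule and convexity of the Kullback–Leibler divergence give the covering bound [8]

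$$
I_{\rm mem}\le H(\hat\Theta)+\mathbb E\,\mathrm{KL}(p_\Theta\|p_{\Theta'}).\tag{S3}
$$

## B. Dependence of the snapshot on the environmental history

In this section and the next, we choose the unit of time so that $\tau=1$. Two histories with different diffusion matrices generate mutually singular path laws. We can nevertheless compare their final states by adapting the coupling by change of measure [13].

**Lemma 1.** *Consider two equations of the form (1) on $[0,1]$, with square-integrable initial laws $q,q'$. Let the forces $F_t,F'_t$ be $\Lambda$-Lipschitz and bounded at the origin, and let $D_t,D'_t$ have spectra in $[D_-,D_+]$. Then*

$$
\mathrm{KL}(x_1\|x_1')\le C\Big[\mathcal W(q,q')^2+\int_0^1\big(\mathbb E|F_t(x_t)-F'_t(x_t)|^2+\|D_t-D'_t\|_F^2\big)dt\Big].
$$

*Proof.* Write the first noise as $\sqrt{D_-}\,dB+dU$, where $dU=(2D_t-D_-\mathbb 1)^{1/2}d\tilde B$ and $\tilde B$ is an independent Brownian motion. Define $U'$ from $D'_t$ with the same $\tilde B$, and put $\Delta=U'-U$. The square root is Lipschitz in Frobenius norm on matrices bounded below by $D_-$. Thus

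$$
\mathbb E|\Delta_t|^2\le C\int_0^1\|D_s-D'_s\|_F^2\,ds .
$$

Couple the initial points optimally, let $v=x'_0-x_0$, and set

$$
\tilde x_t=x_t+(1-t)v+\Delta_t-t\Delta_1 .
$$

Then $\tilde x_0=x'_0$ and $\tilde x_1=x_1$. Moreover, $\tilde x$ solves the second equation with the additional drift

$$
u_t=F_t(x_t)-F'_t(\tilde x_t)-v-\Delta_1 .
$$

Condition on the initial points and on the whole path $\tilde B$. Then $u$ is adapted to $B$, and $\tilde x-U'$ and $x'-U'$ solve equations with Lipschitz drifts and the same noise $\sqrt{D_-}\,dB$. Girsanov's theorem, data processing and convexity give

$$
\mathrm{KL}(x_1\|x_1')\le\frac1{2D_-}\int_0^1\mathbb E|u_t|^2dt .
$$

Finally, $|u_t|\le|F_t(x_t)-F'_t(x_t)|+C(|v|+|\Delta_t|+|\Delta_1|)$. ∎

Call the ages in $[j,j+1)$ the $j$-th *window*. For two histories, define

$$
\delta_j=\int_j^{j+1}\mathrm{dist}(\theta(-s),\theta'(-s))\,ds\le1,\qquad \omega(\delta)^2=\min\{N\delta,\ 1+N\delta^2\log N\}.
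$$

**Lemma 2.** *Under (H1) and (H2), for $N\ge2$,*

$$
\mathrm{KL}(p_\Theta\|p_{\Theta'})\le CN\delta_0+C\Big(\sum_{j\ge1}e^{-j}\omega(\delta_j)\Big)^2 .\tag{S4}
$$

*Proof.* Consider one window, parametrized forward in time by $[0,1]$, with mismatch $\delta$. Let $M_t=\int_0^t\sqrt{2D_s}\,dB_s$ and $M'_t$ be the two noise paths. We first show that they can be coupled so that

$$
\mathbb E\Big[|M_1-M'_1|^2+\int_0^1|M_t-M'_t|^2dt\Big]\le C\omega(\delta)^2 .\tag{S5}
$$

Using the same Brownian motion gives the bound $CN\delta$.

The other bound uses the transport geometry of Gaussians [14]. If two covariance matrices satisfy $\Sigma,\Sigma'\ge\mathrm{diag}(s_i)>0$, then

$$
\mathcal W\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)^2\le\frac12\sum_{i,l}\frac{(\Sigma'-\Sigma)_{il}^2}{s_i+s_l}.\tag{S6}
$$

To see this, set $\Sigma_u=(1-u)\Sigma+u\Sigma'$ and $\mathcal L_uX=\Sigma_uX+X\Sigma_u$. The linear flow with matrix $\mathcal L_u^{-1}(\Sigma'-\Sigma)$ carries the first Gaussian to the second. Its mean squared speed is $\frac12\langle\Sigma'-\Sigma,\mathcal L_u^{-1}(\Sigma'-\Sigma)\rangle_F$. Inversion reverses the order of positive operators, which gives (S6).

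Now put $\phi_0=1$ and $\phi_k(t)=\sqrt2\cos\pi kt$, and let $a_k=(1+k)^{-1}\int_0^1\phi_k\,dM$. Then $M_1=a_0$ and, in $L^2[0,1]$,

$$
M_t=a_0t+\sum_{k\ge1}\frac{1+k}{\pi k}\,a_k\sqrt2\sin\pi kt .
$$

The left side of (S5) is therefore at most $C\sum_k\mathbb E|a_k-a'_k|^2$.

The covariance of $(a_k)_{k<N}$ has $N\times N$ blocks

$$
\Sigma_{kl}=\frac{2}{(1+k)(1+l)}\int_0^1D_t\,\phi_k\phi_l\,dt .
$$

It dominates the diagonal matrix with blocks $2D_-(1+k)^{-2}\mathbb 1$. By (H1), $\|\Sigma_{kl}-\Sigma'_{kl}\|_F\le C\sqrt N\delta/[(1+k)(1+l)]$. By (S6), these coefficients can be coupled at a cost of at most

$$
CN\delta^2\sum_{k,l<N}\frac1{(1+k)^2+(1+l)^2}\le CN\delta^2\log N .
$$

Complete each noise path according to its conditional law. The remaining coefficients contribute at most $CN\sum_{k\ge N}k^{-2}\le C$. This proves (S5).

Start both solutions at the beginning of the window from the same point, independent of the noises and obeying (S1). The difference $f=x-x'-(M-M')$ satisfies, pathwise,

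$$
|\dot f|\le\Lambda(|f|+|M-M'|)+\Lambda\,\mathrm{dist}(\theta,\theta')(\sqrt N+|x|).
$$

By the inequalities of Grönwall and Minkowski, the laws at the end of the window are within distance $C\omega(\delta)$. The estimate is pathwise, so the coupling need not be adapted.

Change $\Theta$ into $\Theta'$ one window at a time. By (H2), the change in window $j\ge1$ moves the law at time $-1$ by at most $Ce^{-j}\omega(\delta_j)$. The effect of all windows older than $j$ tends to zero as $j\to\infty$, by (H2) and (S1). Sum these distances and apply Lemma 1 to window $0$. ∎

## C. Upper bounds on the memory of a snapshot

*Proof of Theorem 1(a).* Equip the histories with the bounded separable metric $\mathsf d=\sum_{j\ge0}e^{-j}\delta_j$. Lemma 2 and the Cauchy–Schwarz inequality give $\mathrm{KL}(p_\Theta\|p_{\Theta'})\le CN\mathsf d$.

For any $\varepsilon>0$, there is a finite partition in which one set has probability at most $\varepsilon$ and all the others have diameter at most $\varepsilon$. This partition does not depend on $N$. Using it as the code in (S3) gives $I_{\rm mem}\le C_\varepsilon+CN\varepsilon$. ∎

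*Proof of Theorem 1(b).* Let $n_j$ be the number of jumps in window $j$, so that $\mathbb En_j=w$. Put $\ell_0=N$, and $\ell_j=\lceil Le^{L-j}\rceil$ for $1\le j\le L$.

The code records the present state. For each $0\le j\le L$, it also records $n_j$, the sequence of states visited in that window, and the jump times rounded down to a grid of spacing $1/(n_j\ell_j)$.

Two histories with the same code have $\delta_j\le1/\ell_j$ for $j\le L$. Hence $N\delta_0\le1$, and

$$
\sum_{j\ge1}e^{-j}\omega(\delta_j)\le\sum_{1\le j\le L}\Big(e^{-j}+\frac{\sqrt{2L}}{L}\Big)+\sum_{j>L}e^{L-j}\le C\sqrt L .
$$

By Lemma 2, the divergence in (S3) is $O(L)$.

A nonnegative integer variable of mean $w$ has entropy at most $1+\log(1+w)$. Given $n_j=n\ge1$, the rounded times are ordered, so they take at most $\binom{n\ell_j+n-1}{n}\le[e(1+\ell_j)]^n$ values. The states cost at most $C$ nats per jump. Therefore

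$$
H(\hat\Theta)\le\sum_{0\le j\le L}\big[C+w\log(1+\ell_j)\big]=\frac{wL^2}2+O(L\log L).
$$

Restoring $\tau$ gives Eq. (5). ∎

## D. Disentangling through random witnesses

A law $p$ satisfies the transport inequality $T_2(c)$ if $\mathcal W(q,p)^2\le2c\,\mathrm{KL}(q\|p)$ for all $q$. We use the following standard facts [15]. A standard Gaussian satisfies $T_2(1)$ in every dimension. A $k$-Lipschitz map multiplies the constant by at most $k^2$. The inequality passes to weak limits, and it bounds the variance of each coordinate by $c$.

**Lemma 3.** *Every $p_\Theta$ satisfies $T_2(c)$, with $c$ depending only on $\Lambda,\tau,D_+$.*

*Proof.* We follow the argument for contracting Markov chains [15]. Let $P_x$ be the transition law over a time interval of length $t_0$. Its Euler approximations, with coefficients integrated exactly over each step, are images of standard Gaussians under maps of squared Lipschitz constant at most $c_0=2D_+t_0e^{2\Lambda t_0}$. Thus $P_x$ satisfies $T_2(c_0)$.

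Suppose that $p$ satisfies $T_2(c')$, and let $q\ll pP$. Disintegrate the joint law

$$
\frac{dq}{d(pP)}(x')\,p(dx)P_x(dx')=\bar q(dx)\,Q_x(dx').
$$

Then $\mathrm{KL}(q\|pP)=k_1+k_2$, where $k_1=\mathrm{KL}(\bar q\|p)$ and $k_2=\int\mathrm{KL}(Q_x\|P_x)\,d\bar q$. By the choice of $t_0$,

$$
\mathcal W(q,pP)\le\mathcal W(q,\bar qP)+\tfrac12\mathcal W(\bar q,p)\le\sqrt{2c_0k_2}+\tfrac12\sqrt{2c'k_1}\le\sqrt{2(c_0+c'/4)(k_1+k_2)} .
$$

So $pP$ satisfies $T_2(c_0+c'/4)$. Iterating from a point mass in the remote past gives $c=4c_0/3$. ∎

*Proof of Theorem 2.* Differentiating with respect to the inclusion probability gives

$$
\frac d{d\rho}\,\mathbb E_{V|\rho}\,I(y_V;\Theta)=\sum_{\mu\in R}\mathbb E_{V|\rho}\,I(y_\mu;\Theta\,|\,y_{V\setminus\{\mu\}}).
$$

Set $\psi_\mu=\mathbb E_VI(y_\mu;\Theta|y_{V\setminus\{\mu\}})$. Integrating over $\rho$ and using $0\le I(y_V;\Theta)\le I_{\rm mem}$, we obtain $\sum_\mu\psi_\mu\le I_{\rm mem}/\eta^2$. Call $\mu$ exceptional if $\psi_\mu>\eta^3$. There are at most $I_{\rm mem}/\eta^5$ such units.

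Fix a pair $P=\{\mu,\nu\}$ with $\mu$ not exceptional, and write $V'=V\setminus P$. We pass from $I_{\rm obs}$ to $I_{\rm int}$ in three steps.

*Revealing the history.* Distinguishing whether $\nu\in V$, we have

$$
\psi_\mu=\mathbb E\big[(1-\rho)\,I(y_\mu;\Theta|y_{V'})+\rho\,I(y_\mu;\Theta|y_{V'},y_\nu)\big].
$$

Both weights are at least $\eta^2$. By (S2),

$$
\mathbb E_V\big|I(y_\mu;y_\nu|y_{V'})-I(y_\mu;y_\nu|y_{V'},\Theta)\big|\le\psi_\mu/\eta^2\le\eta .\tag{S7}
$$

*Removing the witnesses.* Fix the history, and let $q$ be the conditional law of $x$ given also $y_P$. Take an optimal coupling $(x',x'')$ of $q$ and $p_\Theta$. It does not depend on $V'$. By convexity, the divergence between the blurred $V'$-marginals of these two laws is at most $\mathbb E|x'_{V'}-x''_{V'}|^2/2\eta$.

Each unit is a witness with probability at most $2\eta^2$. The average of this divergence over $V$ is thus at most

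$$
\eta\,\mathcal W(q,p_\Theta)^2\le2c\eta\,\mathrm{KL}(q\|p_\Theta),
$$

by Lemma 3. Averaging over $y_P$ and $\Theta$ gives

$$
\mathbb E_VI(y_P;y_{V'}|\Theta)\le2c\eta\,I(x;y_P|\Theta)\le2c\eta\log(1+c/\eta).\tag{S8}
$$

The last step is the capacity bound for two Gaussian channels with input variances at most $c$. By (S2), this also bounds $\mathbb E_V|I(y_\mu;y_\nu|y_{V'},\Theta)-I(y_\mu;y_\nu|\Theta)|$.

*Removing the blur.* For a constant vector $v$, the process $x+v$ solves Eq. (1) with force $F_\theta(\cdot-v)$. Lemma 1 therefore bounds the divergence of the shifted law from $p_\Theta$ by $C|v|^2$. Take $v=\sqrt\eta\,z_P$, padded with zeros, and use the unshifted law as a reference measure. This gives $I(y_P;z_P|\Theta)\le C\eta$.

Since $I(y_\mu;y_\nu|z_P,\Theta)=I(x_\mu;x_\nu|\Theta)$, Eq. (S2) yields

$$
\big|I(y_\mu;y_\nu|\Theta)-I(x_\mu;x_\nu|\Theta)\big|\le C\eta .\tag{S9}
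$$

Adding (S7), (S8) and (S9) proves Eq. (7). ∎

## E. Reduction of the linear model to a Laplace transform

In the model of Theorem 3, $p_\Theta$ is a centered Gaussian with covariance $v_\Theta(A)$, where

$$
v_\Theta(\lambda)=2\int_0^\infty e^{-2\lambda s}D_{\theta(-s)}\,ds .\tag{S10}
$$

On $[a,b]$, this function lies between $D_-/b$ and $D_+/a$. It is analytic for $\mathrm{Re}\,\lambda>0$, with $|v_\Theta(\lambda)|\le D_+/\mathrm{Re}\,\lambda$. Polynomial approximation of such functions converges geometrically, by Bernstein's theorem. Hence there is $d=\lceil c_1L\rceil$ such that every $v_\Theta$ is within $1/N$ on $[a,b]$ of a polynomial $q_\Theta$ of degree less than $d$.

*A code for upper bounds.* Let $G\in\mathbb R^d$ list the values of $v_\Theta$ at the $d$ Chebyshev nodes of $[a,b]$. Let $\hat\Theta$ be the grid cube of side $\varepsilon=e^{-L}/d$ containing $G$.

The Lebesgue constant of these nodes is at most $d$. Two histories with the same code therefore satisfy $\max_{[a,b]}|v_\Theta-v_{\Theta'}|\le C/\sqrt N$. Their divergence is $\frac12\sum(u-1-\log u)\le C$, where $u$ runs over the values of $v_\Theta/v_{\Theta'}$ at the eigenvalues of $A$. By (S3),

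$$
I_{\rm mem}\le H(\hat\Theta)+C .\tag{S11}
$$

This code takes at most $(C/\varepsilon)^d=e^{O(L^2)}$ values.

*An estimator for lower bounds.* Suppose that $S$ resolves the band. Project $x_Sx_S^T$ orthogonally onto the space of submatrices $q(A)_{SS}$ with $\deg q<d$. Call the resulting polynomial $\hat q$.

For a symmetric matrix $X$ with $\|X\|_F=1$, the conditional variance of $x_S^TXx_S$ is at most $2(D_+/a)^2$. Sum over an orthonormal basis of that space, and use $\|v_\Theta(A)-q_\Theta(A)\|_F\le N^{-1/2}$. We find

$$
\mathbb E\big(\|(\hat q-q_\Theta)(A)_{SS}\|_F^2\,\big|\,\Theta\big)\le Cd .
$$

By Eq. (8), uniformly in the history,

$$
\mathbb E\Big(\max_{[a,b]}|\hat q-v_\Theta|^2\,\Big|\,\Theta\Big)\le e^{-2L+o(L)} .\tag{S12}
$$

Equation (3) can be written as $I_{\rm env}=I(x_S;\Theta)+I(x_T;\Theta)-I(x_{S\cup T};\Theta)$. To prove Eq. (10), it is thus enough to bound $I_{\rm mem}$ from above, and $I(x_S;\Theta)$ from below for every resolving set $S$.

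*The two examples.* Let $q$ have degree at most $k=O(\log N)$ and maximum modulus one on $[a,b]$. By Markov's polynomial inequality, $|q|\ge1/2$ on an interval of length $(b-a)/4k^2$. This interval contains at least $N/Ck^2$ of the equally spaced rates, which proves Eq. (8) for uncoupled units.

It also contains at least $N/Ck^2$ eigenvalues of the ring, since their gaps are $O(1/N)$. For the ring, each row of $q(A)$ is supported within distance $k$ of the diagonal and has squared norm $N^{-1}\mathrm{tr}\,q(A)^2$. For an arc $S$, the left side of Eq. (8) is therefore at least $(|S|-2k)/Ck^2$.

## F. Determinants of exponentials at the jump times

We need two classical results. For real $u,u'$ in the unit disk, write $[u,u']=|u-u'|/(1-uu')$ for their pseudo-hyperbolic distance. If the endpoints of a segment $U$ are at distance $r$, then [16]

$$
\max_{u_1,\dots,u_n\in U}\ \prod_{i<j}[u_i,u_j]=e^{-\kappa n^2/2+o(n^2)},\qquad \kappa=\frac\pi2\,\frac{K(\sqrt{1-r^2})}{K(r)} .\tag{S13}
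$$

Here $e^{-\kappa}$ is the hyperbolic transfinite diameter of $U$, and $\kappa$ is the modulus of the Grötzsch ring. We take $U=[e^{-2b/w},e^{-2a/w}]$. Then $r$ is given by Eq. (9), and

$$
\frac{L^2}{2\kappa}=\mathcal C(w)\log^2N .
$$

The second result is the Harish-Chandra–Itzykson–Zuber formula [17],

$$
\det(e^{\alpha_is_j})_{i,j\le n}=\frac{\prod_{i<j}(\alpha_j-\alpha_i)(s_j-s_i)}{\prod_{p<n}p!}\int\exp\Big(\sum_{i,j}\alpha_is_j|\Omega_{ij}|^2\Big)d\Omega ,\tag{S14}
$$

where $d\Omega$ is normalized Haar measure on the unitary group.

Call a vector of ages $t=(t_1,\dots,t_m)$ *regular* if, for all $k$,

$$
|t_k-k/w|\le m^{2/3},\qquad t_{k+1}-t_k\ge m^{-3}.
$$

**Lemma 4.** *Let $m=\lceil c_2L\rceil$, with $c_2$ a sufficiently large constant, and let $t$ be regular. For $\lambda_1<\dots<\lambda_n$ in $[a,b]$ and $J\subset\{1,\dots,m\}$ of size $n$, put $\mathcal D=\det(e^{-2\lambda_it_k})_{i\le n,\,k\in J}$.*

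*(i) $\mathcal D$ is nonzero, and its sign depends only on $n$.*

*(ii) Uniformly in all these choices, $\log|\mathcal D|\le-\kappa n^2/2+o(L^2)$.*

*(iii) For $n=\lfloor L/\kappa\rfloor$, one can choose the $\lambda_i$ and $J\subset\{1,\dots,m-1\}$ so that $\log|\mathcal D|\ge-\kappa n^2/2-o(L^2)$, uniformly over regular $t$.*

*Proof.* Part (i) follows from (S14).

We next replace each $t_k$ by $k/w$. The exponent in (S14) changes by at most $2bm^{5/3}$. For $l-k\ge m^{5/6}$, the ratio $w(t_l-t_k)/(l-k)$ is $1+O(m^{-1/6})$. For the remaining $O(m^{11/6})$ pairs, its logarithm is $O(\log m)$. With $u_i=e^{-2\lambda_i/w}\in U$, it follows that

$$
\log|\mathcal D|=\log\big|\det(u_i^k)_{i\le n,\,k\in J}\big|+O(m^{11/6}\log m).\tag{S15}
$$

Let $\Gamma_{ij}=\sum_{k\ge0}u_i^ku_j^k=1/(1-u_iu_j)$. The Cauchy–Binet formula and Cauchy's determinant give

$$
\sum_{J\subset\{0,1,\dots\},\,|J|=n}\det(u_i^k)_{k\in J}^2=\det\Gamma=\prod_i\frac1{1-u_i^2}\prod_{i<j}[u_i,u_j]^2 .\tag{S16}
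$$

Together with (S13) and (S15), this proves (ii).

For (iii), choose the $u_i$ to attain the maximum in (S13). By maximality and Chebyshev's lower bound for monic polynomials,

$$
\prod_{j\ne i}[u_i,u_j]=\max_{u\in U}\prod_{j\ne i}[u,u_j]\ge\max_{u\in U}\prod_{j\neq i}|u-u_j|\ge(|U|/4)^{n-1}.
$$

By (S16) and Cramer's rule, $(\Gamma^{-1})_{ii}=(1-u_i^2)\prod_{j\ne i}[u_i,u_j]^{-2}$. Taking the trace shows that the smallest eigenvalue of $\Gamma$ is at least $e^{-Cn}$, with $C$ independent of $c_2$.

The terms with $k\ge m-1$ contribute to $\Gamma$ a matrix of norm at most $Cne^{-4a(m-1)/w}$. For large $c_2$, the sum over $0\le k\le m-2$ therefore dominates $\Gamma/2$. Its Cauchy–Binet expansion has at most $2^m$ terms, so one of them is at least $2^{-m-n}\det\Gamma$. Raising all its exponents by one changes that term by a factor $e^{O(n)}$. Equations (S13) and (S15) now give (iii). ∎

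## G. Exact asymptotics for a switching diffusivity

We prove Theorem 3(a). Read backward in time, the environment is again an irreducible Markov chain with jump frequency $w$. Let $t_1<t_2<\cdots$ be the ages of its jumps, and let $\gamma_k$ be the corresponding increments of the diffusivity. The $|\gamma_k|$ are bounded above and away from zero. Equation (S10) becomes

$$
v_\Theta(\lambda)=\frac1\lambda\Big[D_{\theta(0)}+\sum_k\gamma_ke^{-2\lambda t_k}\Big],\qquad \frac{\partial v_\Theta(\lambda)}{\partial t_k}=-2\gamma_ke^{-2\lambda t_k}.\tag{S17}
$$

Let the *cell* $Q$ be the closed grid cube of side $m^{-4}$ containing $(t_1,\dots,t_m)$. Call it regular if all its points are regular. This has probability tending to one. Indeed, $\max_{k\le m}|t_k-k/w|$ is of order $\sqrt m$ in probability, by the functional central limit theorem for finite chains. Also, one of the first $m$ waiting times is shorter than $2m^{-3}$ only with probability $O(m^{-2})$.

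*Lower bound.* Choose $n$, the $\lambda_i$ and $J$ as in Lemma 4(iii). Let $\mathcal G$ record the sequence of states, the cell, and all $t_k$ with $k\notin J$. Since $\mathcal G$ is a function of $\Theta$, we have $I(x_S;\Theta)\ge I(x_S;\Theta|\mathcal G)$.

Fix a value of $\mathcal G$ with a regular cell. Given the states, the waiting times are independent exponentials. The conditional density of $t_J$ is therefore proportional, on its cube, to the exponential of a linear function with bounded coefficients. Hence

$$
h(t_J)\ge-4n\log m-Cn .\tag{S18}
$$

Let $Y=(v_\Theta(\lambda_i))_{i\le n}$. The map $t_J\mapsto Y$ is injective on the cube. To see this, note that it is a sum of functions of the individual $t_k$. The difference of two images is thus a matrix applied to $t_J-t'_J$, and each column of this matrix is an average of the corresponding Jacobian column. By multilinearity, its determinant is an average of Jacobian determinants at points of the cell. These are nonzero and have one sign, by Lemma 4(i).

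Changing variables and using (S18) and Lemma 4(iii), we get

$$
h(Y)\ge-\kappa n^2/2-o(L^2).
$$

On the other hand, (S12) and the Gaussian maximum-entropy bound give $h(Y|x_S)\le-nL+o(L^2)$. Subtracting and averaging over $\mathcal G$,

$$
I(x_S;\Theta)\ge(1-o(1))\Big[nL-\frac{\kappa n^2}2-o(L^2)\Big]=\frac{L^2}{2\kappa}-o(L^2).\tag{S19}
$$

The upper bound uses a geometric fact.

**Lemma 5.** *Let $\Psi$ be a smooth map into $\mathbb R^d$, defined near a closed box of dimension at least $d$. If no $d\times d$ minor of its Jacobian vanishes on the box, then every point of the image of the box has a preimage on a $d$-dimensional face.*

*Proof.* Among the preimages of the point, choose one with the fewest coordinates strictly inside their ranges. Suppose that there are more than $d$ such coordinates, and freeze all coordinates except $d+1$ of these. In the resulting box the preimages form a compact set, which avoids the boundary by minimality. Choose a point of this set that minimizes the first free coordinate. By the implicit function theorem, the set is locally a graph over that coordinate. The coordinate can therefore be decreased, a contradiction. ∎

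*Upper bound.* We count the values of the code in (S11). There are $e^{O(L\log L)}$ choices of a regular cell $Q$ and of the first $m+1$ states. Fix one such choice.

Let $\Phi(t)\in\mathbb R^d$ be the vector $G$ with the sum in (S17) truncated at $k=m$. The error in each coordinate is at most $(D_+/a)e^{-2at_m}$, which is less than $\varepsilon$ for large $c_2$. Every grid cube that can occur is therefore contained in the image of

$$
\Psi(t,s)=\Phi(t)+2\varepsilon s,\qquad (t,s)\in Q\times[-1,1]^d .
$$

A maximal Jacobian minor of $\Psi$ that uses $n$ of the $t$-columns equals $\pm(2\varepsilon)^{d-n}\mathcal D\prod_{k\in J}2\gamma_k$. Here $\mathcal D$ is as in Lemma 4, with $\mathcal D=1$ for $n=0$. None of these minors vanishes, so Lemma 5 applies.

The box has at most $3^{m+d}$ faces, and each $d$-dimensional face has volume at most $2^d$. We bound the volume of the image by integrating the Jacobian over these faces, and divide by $\varepsilon^d$. By Lemma 4(ii), the number of grid cubes is at most

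$$
e^{O(L)}\max_{0\le n\le d}\ \varepsilon^{-n}e^{-\kappa n^2/2+o(L^2)}\le e^{L^2/2\kappa+o(L^2)} .
$$

Irregular cells have probability $o(1)$, and the code never takes more than $e^{O(L^2)}$ values. Hence $H(\hat\Theta)\le L^2/2\kappa+o(L^2)$. Together with (S11) and (S19), this proves Theorem 3(a). ∎

## H. Arbitrary and continuously varying diffusivities

*Proof of Theorem 3(c).* Let $Z\subset\mathbb R^d$ be the compact convex set of vectors $G$ generated by all measurable diffusivity paths in $[D_-,D_+]$. Let $Z_J$ be its projection onto the coordinates in $J$. The number of grid cubes meeting $Z$ is at most

$$
\varepsilon^{-d}\,\mathrm{vol}\big(Z+[-\varepsilon,\varepsilon]^d\big)=\varepsilon^{-d}\sum_{J\subset\{1,\dots,d\}}(2\varepsilon)^{d-|J|}\,\mathrm{vol}(Z_J).
$$

The equality follows by adding one coordinate segment at a time.

Fix $0<\sigma<a$. All the functions $v_\Theta$ are bounded by $D_+/\sigma$ on $\mathrm{Re}\,\lambda>\sigma$. If two of them agree at $\lambda_1,\dots,\lambda_{j-1}$, the Schwarz lemma bounds their difference at $\lambda_j$ by

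$$
\frac{2D_+}\sigma\prod_{i<j}\frac{|\lambda_j-\lambda_i|}{\lambda_j+\lambda_i-2\sigma}.
$$

The factors are pseudo-hyperbolic distances in that half-plane, and (S13) is conformally invariant. By Fubini's theorem, for $|J|=n$,

$$
\mathrm{vol}(Z_J)\le e^{-\kappa_\sigma n^2/2+o(L^2)},
$$

where $\kappa_\sigma$ corresponds to $r=(b-a)/(b+a-2\sigma)$. Maximizing over $n$ in the count of cubes and using (S11) gives $I_{\rm mem}\le L^2/2\kappa_\sigma+o(L^2)$. Let $\sigma\to0$. ∎

*Proof of Theorem 3(b).* The upper bound is part (c). For the lower bound, fix any finite $w$, and choose $n$, the $\lambda_i$ and $J$ as in Lemma 4(iii).

Let $\chi_k$ be the tent function of height one supported on $[k/w,(k+\frac12)/w]$. The squared Cameron–Martin norm of a stationary Ornstein–Uhlenbeck process is a positive combination of $\int\dot\chi^2$ and $\int\chi^2$. The $\chi_k$ are therefore orthogonal and have equal norms. Consequently,

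$$
\xi(-s)=\xi_\perp(s)+\sum_{k\in J}\alpha_k\chi_k(s),
$$

where the $\alpha_k$ are independent centered Gaussians of a fixed variance, independent of $\xi_\perp$.

Given $\xi_\perp$, the vector $Y=(v_\Theta(\lambda_i))_{i\le n}$ is a sum of functions of the individual $\alpha_k$. Its Jacobian determinant is

$$
2^n\int\det(e^{-2\lambda_is_k})\prod_{k\in J}\varphi'(\xi(-s_k))\,\chi_k(s_k)\,ds_k .
$$

For large $N$, the ages $s_k$, completed by $s_k=k/w$ for $k\notin J$, are regular. By Lemma 4, the determinants under the integral have one sign and modulus at least $e^{-\kappa n^2/2-o(L^2)}$. The map $\alpha\mapsto Y$ is injective by the averaging argument of Sec. G.

Jensen's inequality gives $\mathbb E\log\int\varphi'(\xi(-s))\chi_k(s)\,ds\ge-C$. Changing variables, we obtain $h(Y|\xi_\perp)\ge-\kappa n^2/2-o(L^2)$. By (S12), $h(Y|x_S,\xi_\perp)\le-nL+o(L^2)$. Hence

$$
I(x_S;\Theta)=I(x_S;\xi)\ge I(x_S;Y|\xi_\perp)\ge(\mathcal C(w)-o(1))\log^2N .
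$$

This holds for every finite $w$, and $\mathcal C(w)\to\mathcal C(\infty)$. ∎

## I. A system that saturates the general bound

We prove Theorem 1(c). Put $n=\lfloor w\tau L\rfloor$, and assign distinct real fields $\beta_\theta$ to the environmental states. Group the units into planar oscillators, each with a complex coordinate $X$, drift $-z_jX+\beta_\theta$ and unit diffusivity, where

$$
z_j=\frac1\tau+\frac{2\pi\mathrm i\,wj}{n},\qquad j=0,\dots,2n-1 .
$$

Each of the two parts $S$ and $T$ contains $\lfloor N/8n\rfloor$ oscillators for each $j$. Leftover units relax independently at rate $1/\tau$ and may be assigned to either part. Since $|z_j|\le1/\tau+4\pi w$, both (H1) and (H2) hold. The parts are uncoupled, so $I_{\rm int}=0$.

Let $\gamma_k$ now denote the increments of the field. Given the history, $z_jX$ is Gaussian with bounded variance and mean

$$
\Phi_j=\beta_{\theta(0)}+\sum_k\gamma_ke^{-t_k/\tau}\zeta_k^{\,j},\qquad \zeta_k=e^{-2\pi\mathrm i\,wt_k/n}.
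$$

Averaging over the oscillators in $S$ gives estimates $\hat\Phi_j$ with $\mathbb E(\max_j|\hat\Phi_j-\Phi_j|^2\,|\,\Theta)\le Cn^2/N$.

Use the cells of Sec. G with $m=n+1$. Call a cell *good* if it is regular and $|t_l-t_k-n/w|\ge m^{-3}$ throughout it, for all $k<l$. Each $t_l-t_k$ has a uniformly bounded density, so the cell is good with probability tending to one. Condition on a good cell, on all the states, and on all $t_k$ with $k>n$. The remaining vector $t=(t_1,\dots,t_n)$ obeys (S18).

For two values $t,t'$ in this cell and $k\le n$, consider the polynomial

$$
P_k(\zeta)=(\zeta-\zeta'_k)\prod_{l\le n,\ l\ne k}(\zeta-\zeta_l)(\zeta-\zeta'_l)=\sum_{j<2n}p_j\zeta^j .
$$

It isolates the $k$-th jump:

$$
\sum_jp_j\,[\Phi_j(t)-\Phi_j(t')]=\gamma_ke^{-t_k/\tau}P_k(\zeta_k).\tag{S20}
$$

Both $\zeta_l$ and $\zeta'_l$ lie within $O(n^{-1/3})$ of the root of unity $e^{-2\pi\mathrm il/n}$. Fix $\zeta$ on the unit circle, and consider the factors of $P_k(\zeta)$ whose root of unity is farther than $n^{-1/6}$ from $\zeta$. The logarithms of their moduli sum to $o(n)$, uniformly in $\zeta$, by comparison with $\int_0^{2\pi}\log|1-e^{\mathrm is}|\,ds=0$.

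The other $O(n^{5/6})$ factors have modulus at most $2$. At $\zeta=\zeta_k$, those with $l\ne k$ have modulus at least $1/Cn^4$, because the cell is good. It follows that

$$
|p_j|\le\max_{|\zeta|=1}|P_k(\zeta)|\le e^{o(n)},\qquad |P_k(\zeta_k)|\ge e^{-o(n)}|t_k-t'_k| .
$$

By (S20) and regularity,

$$
|t_k-t'_k|\le e^{k/(w\tau)+o(L)}\max_j|\Phi_j(t)-\Phi_j(t')| .
$$

Let $\hat t$ minimize $\max_j|\Phi_j(\hat t)-\hat\Phi_j|$ over the cell. By the triangle inequality, $\hat t_k$ has root-mean-square error at most $e^{k/(w\tau)-L+o(L)}$. Combining the Gaussian maximum-entropy bound with (S18), and averaging over the conditioning, gives

$$
I(x_S;\Theta)\ge\sum_{k=1}^n\Big(L-\frac k{w\tau}\Big)-o(L^2)=\frac{w\tau}8\log^2N-o(\log^2N).
$$

The same bound holds for $T$, and hence for $S\cup T$. Theorem 1(b) gives the matching upper bound for all three sets. Therefore

$$
I_{\rm tot}=I(x_S;\Theta)+I(x_T;\Theta)-I(x_{S\cup T};\Theta)=\Big(\frac{w\tau}8+o(1)\Big)\log^2N .\qquad∎
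$$
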